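# On the Best Error Exponent of Pairwise Independent Encoders for Uniform Sources and Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lossless joint source-channel coding scheme of Yang and Qiu uses a random linear code with good joint spectrum to make the codewords pairwise independent. We determine the largest exponent of the ensemble-average error probability among all pairwise independent encoders, for a uniform source of any positive rate, any discrete memoryless channel and any i.i.d. codeword distribution. Apart from one boundary rate, it exceeds the random coding exponent exactly on an explicit, possibly empty, interval of rates. If the channel graph is connected and the input probabilities are $q$-adic fractions, the scheme attains this exponent with a good linear code over $\mathrm{GF}(q)$.

## I. Introduction

The random coding bound depends on a code ensemble only through its pairs of codewords. Yang and Qiu [1] built a joint source-channel coding scheme on this fact. A random linear code with good joint spectrum, two interleavers and a dither produce pairwise independent vectors, and a quantization gives them the desired distribution. The scheme was extended to multiple access channels in [2]. Very different ensembles have a good joint spectrum, among them uniformly random matrices and Gabidulin codes [3].

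How much better than the random coding bound can such an encoder be? The known tightness proofs use triples of codewords, which the joint spectrum does not determine. Gallager's proof [4] needs triple-wise independence. Domb, Zamir and Feder [5] treat the uniformly random generator matrix by computing the distribution of its triples. Tauste Campo et al. [6] treat joint source-channel coding with independent codewords. There are also lower bounds based on the distance distribution of a code [7], [8], which use the geometry of the binary symmetric or Gaussian channel.

This paper answers the question at the level of error exponents, for uniform sources, discrete memoryless channels and i.i.d. codeword distributions. Theorem 1 gives a single-letter formula for the best exponent. Its converse assumes nothing about triples. Theorem 2 attains the formula within the scheme of [1], for connected channels and $q$-adic input distributions. Corollary 1 locates the rates at which the random coding exponent is beaten. Such rates exist even for some binary symmetric channels with biased inputs.

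Two ideas are borrowed. The Gabidulin ensemble of [3] makes the images of the messages either all equal or all distinct, and it is the model for our construction. Montgomery's theorem on fractional clique decompositions [9] lets us extend this behavior to nonuniform distributions.

## II. Good Linear Codes, Types and Components

Let $W$ be a memoryless channel with finite alphabets $\mathcal X,\mathcal Y$, and let $Q$ be a distribution on $\mathcal X$. We delete the inputs with $Q(a)=0$, and then the outputs that cannot occur. Logarithms are natural.

An *$(M,m,Q)$-encoder* is a random family $X_1,\dots,X_M\in\mathcal X^m$ in which $(X_v,X_{v'})$ has distribution $Q^m\times Q^m$ for all $v\ne v'$. The source is uniform on the $M$ messages, and the decoder is optimal and knows the codewords. The average error probability is then

$$
\epsilon=\frac1M\sum_{\mathbf y}\mathbb E\Big[\sum_v W^m(\mathbf y|X_v)-\max_v W^m(\mathbf y|X_v)\Big].\tag{1}
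$$

The encoder of [1] is

$$
\Phi_n(\mathbf v)=q_n\big(\mathbf v,\ \Sigma_l(F_n(\Sigma_n(\mathbf v)))+\bar U^l\big).\tag{2}
$$

Here $F_n:\mathcal V^n\to\mathcal U^l$ is a random homomorphism of finite additive groups, $\Sigma_n,\Sigma_l$ are uniform permutations, and $\bar U^l$ is a uniform vector, all independent. The map $q_n$ is the quantization.

We call $F_n$ *good* if its normalized joint spectrum $\alpha(F_n)$ of [1] is at most $1$ at every nonzero input type. By [1, Proposition 3], this means that $\Sigma_l(F_n(\Sigma_n(\mathbf v)))$ is uniform for each $\mathbf v\ne0$. If $F_n$ is good and each $q_n(\mathbf v,\cdot)$ maps the uniform distribution to $Q^m$, then (2) is a $(|\mathcal V|^n,m,Q)$-encoder.

The *channel graph* is the bipartite graph with an edge $(a,b)$ whenever $W(b|a)>0$. The channel is *connected* if this graph is. Let $\mathcal K$ be the set of its components and $\kappa(\cdot)$ the component of a letter. We apply $\kappa$ to sequences letter by letter.

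Let $\mathcal P$ be the set of distributions on the edges. For $(X,Y)\sim P\in\mathcal P$, put $K=\kappa(X)=\kappa(Y)$ and

$$
D(P)=D(P\|Q\times W),\qquad J(P)=D(P\|Q\times P_Y),\qquad L(P)=\mathbb E\ln W(Y|X),
$$

$$
c(P)=H(K)+D(P_X\|Q),\qquad d(P)=I(X;Y|K).
$$

These functions are continuous on $\mathcal P$, the functions $D$ and $J$ are convex, and

$$
J(P)=c(P)+d(P),\qquad D(P)=J(P)-H(P_Y)-L(P).\tag{3}
$$

Call $(P,P')$ a *competing pair* if $P_Y=P'_Y$ and $L(P)\le L(P')$. For a rate $R>0$, define

$$
\Delta(P,P')=D(P)+[J(P')-R]^+.
$$

The minimum of $\Delta$ over competing pairs is Gallager's random coding exponent $E_r(R,Q)$; see [6, (64)]. By the next proposition, it also equals $\min_P\Delta(P,P)$.

**Proposition 1.** For each competing pair $(P,P')$ there is $P_0\in\{P,P'\}$ with $\Delta(P_0,P_0)\le\Delta(P,P')$ and $D(P_0)\le D(P)$.

*Proof.* If $J(P)\le J(P')$, take $P_0=P$. Otherwise $D(P')\le D(P)$ by (3), and we take $P_0=P'$. $\square$

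For a joint type $P\in\mathcal P$ of length $m$, let $\mathcal T_P$ be its type class. For $\mathbf y$ of type $P_Y$ and $\mathbf k$ of type $P_K$, set

$$
B_P(\mathbf y)=\{\mathbf x:(\mathbf x,\mathbf y)\in\mathcal T_P\},\qquad S_P(\mathbf k)=\{\mathbf x\text{ of type }P_X:\kappa(\mathbf x)=\mathbf k\}.
$$

The usual bounds on the sizes of type classes [10] give the following estimates.

**Proposition 2.** The probabilities $(Q\times W)^m(\mathcal T_P)$, $Q^m(B_P(\mathbf y))$ and $Q^m(S_P(\mathbf k))$ equal $e^{-mD(P)}$, $e^{-mJ(P)}$ and $e^{-mc(P)}$, respectively, times factors between $(m+1)^{-|\mathcal X||\mathcal Y|}$ and $1$.

We also need one result from graph theory.

**Proposition 3** (Montgomery [9])**.** Let $M\ge4$. If a graph on $N$ vertices has minimum degree at least $(1-\frac1{100M})N$, then its $M$-vertex cliques can be given nonnegative weights so that the cliques containing each edge have total weight $1$.

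## III. The Best Error Exponent of Pairwise Independent Encoders

The exponent that we shall establish is

$$
E^*(R,Q)=\inf\ \max\Big\{\Delta(P,P),\ \Delta(P_1,P_2),\ \big(D(P)+c_{12}\big)1\{c_{12}\ge R\}\Big\},\tag{4}
$$

where $c_{12}=\min\{c(P_1),c(P_2)\}$. The infimum is over all $P,P_1,P_2\in\mathcal P$ with the same $K$-marginal such that $(P_1,P_2)$ is a competing pair. Clearly $E_r(R,Q)\le E^*(R,Q)<\infty$.

Pairwise independence fixes the expected number of competing codewords. An encoder can therefore gain only by making the competitors appear rarely and in large numbers. Lemmas 1 and 2 do this.

**Lemma 1.** Let $M\ge4$, and let $A_1,\dots,A_r\subseteq\mathcal X^m$ be disjoint nonempty sets with $a_j=Q^m(A_j)\le1/(100M)$. There are an $(M,m,Q)$-encoder and events $\mathcal E_j$ of probability $a_j^2$ with the following properties. Given $\mathcal E_j$, each codeword has distribution $Q^m(\cdot|A_j)$. Outside $\mathcal E_j$, at most one codeword lies in $A_j$.

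*Proof of Lemma 1.* Write $Q^m$ as a finite mixture $\sum_j a_j\nu_j$, where $\nu_j=Q^m(\cdot|A_j)$ for $j\le r$. For $j>r$, let $\nu_j$ be $Q^m$ conditioned on the complement of $\bigcup A_j$, and split the probability of this complement into weights $a_j\le1/(100M)$. Put $\sigma=\sum_ja_j^2$.

We first find distinct random labels $I_1,\dots,I_M$ with

$$
\Pr\{I_v=i,\ I_{v'}=j\}=\frac{a_ia_j}{1-\sigma}\qquad(v\ne v',\ i\ne j).\tag{5}
$$

If the $a_j$ are rational, apply Proposition 3 to a complete multipartite graph whose parts have sizes proportional to the $a_j$. Choose a clique with probability proportional to its weight, and order its vertices uniformly. The vertices in positions $v$ and $v'$ form a uniform ordered edge, so the indices of their parts satisfy (5). Real weights follow by rational approximation, since the distributions on $M$-tuples of distinct labels form a compact set.

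Use these labels with probability $1-\sigma$. For each $j$, with probability $a_j^2$, give every message the label $j$ instead, and call this event $\mathcal E_j$. Any two labels are now independent with distribution $(a_j)$. Given the labels, draw the codewords $X_v\sim\nu_{I_v}$ independently. $\square$

**Lemma 2.** If $4\le M\le e^{mR}/(100(m+1)^{|\mathcal X|})$, some $(M,m,Q)$-encoder satisfies

$$
\epsilon\le(m+1)^{2|\mathcal X||\mathcal Y|+|\mathcal X|}\,e^{-mE^*(R,Q)}.\tag{6}
$$

*Proof of Lemma 2.* Write $E^*=E^*(R,Q)$. Call a competing pair of joint types *critical* if $\Delta<E^*$. For $\mathbf k\in\mathcal K^m$, let $A_{\mathbf k}$ be the union of the sets $S_{\tilde P}(\mathbf k)$, where $\tilde P$ runs over both members of all critical pairs whose $K$-marginal is the type of $\mathbf k$. The sets $A_{\mathbf k}$ are disjoint. Put $a_{\mathbf k}=Q^m(A_{\mathbf k})$.

Let $(P,P')$ and $(P_1,P_2)$ be critical pairs with the same $K$-marginal, and take $P_0$ from Proposition 1. For the triple $(P_0,P_1,P_2)$, the first two terms in (4) are less than $E^*$. The third is therefore at least $E^*>0$, so

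$$
c_{12}\ge R,\qquad c_{12}\ge E^*-D(P).
$$

There are at most $(m+1)^{|\mathcal X|}$ input types. By Proposition 2, for every critical $(P,P')$ and every $\mathbf k$ of type $P_K$,

$$
a_{\mathbf k}\le\frac1{100M},\qquad a_{\mathbf k}\le(m+1)^{|\mathcal X|}e^{-m(E^*-D(P))}.\tag{7}
$$

Apply Lemma 1 to the nonempty sets $A_{\mathbf k}$.

Suppose that $v$ is sent and $Y^m$ is received. An error requires some $v'\ne v$ such that the joint types $P$ of $(X_v,Y^m)$ and $P'$ of $(X_{v'},Y^m)$ form a competing pair. We bound the probability of this event for each $(P,P')$.

If the pair is not critical, we use that each $X_{v'}$ is independent of $(X_v,Y^m)$. The probability is at most

$$
e^{-mD(P)}\min\{1,Me^{-mJ(P')}\}\le e^{-mE^*}.
$$

If the pair is critical, both codewords lie in $A_{\mathbf k}$ for $\mathbf k=\kappa(Y^m)$, so $\mathcal E_{\mathbf k}$ occurs. Summing over $\mathbf k$ of type $P_K$ and using (7), we bound the probability by

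$$
\sum_{\mathbf k}a_{\mathbf k}^2\,\frac{(Q\times W)^m(\mathcal T_P\cap\{\mathbf x\in A_{\mathbf k}\})}{a_{\mathbf k}}\le(m+1)^{|\mathcal X|}e^{-mE^*}.
$$

There are at most $(m+1)^{2|\mathcal X||\mathcal Y|}$ pairs, and (6) follows. $\square$

For the converse, we show that every encoder with small error probability must gather its codewords in a similar way. Applying one uniform coordinate permutation to all codewords preserves both pairwise independence and (1). We may thus assume that the encoder's distribution is invariant under such permutations. We write $\|\cdot\|$ for the $L^2$ norm over the encoder's randomness.

Fix $\mathbf k\in\mathcal K^m$. In Lemmas 3 and 4, all joint types are positive on every edge, and their $K$-marginal is the type of $\mathbf k$. Define

$$
\Omega_P=\{\mathbf y\text{ of type }P_Y:\kappa(\mathbf y)=\mathbf k\},\qquad N_P(\mathbf y)=|\{v:X_v\in B_P(\mathbf y)\}|,
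$$

$$
\lambda_P=\mathbb EN_P(\mathbf y),\qquad G_P(\mathbf y)=N_P(\mathbf y)1\{N_P(\mathbf y)\ge2\},\qquad Z_P=\frac1{\lambda_P|\Omega_P|}\sum_{\mathbf y\in\Omega_P}G_P(\mathbf y).
$$

When $P_Y=P'_Y$, let $N_\cup$ count the messages whose codewords lie in $B_P(\mathbf y)\cup B_{P'}(\mathbf y)$, and put

$$
\omega(P,P')=\mathbb E[N_\cup1\{N_\cup\ge2\}].
$$

By invariance, this number is the same for all $\mathbf y$ of type $P_Y$. Note that $\lambda_P\mathbb EZ_P=\omega(P,P)\le\omega(P,P')$.

**Lemma 3.** Let $\gamma_m=8|\mathcal Y|m^3$. For every $\mathbf y\in\Omega_P$,

$$
\|G_P(\mathbf y)-\lambda_PZ_P\|\le\gamma_m\sqrt{\omega(P,P)}.
$$

The left side is a second-moment quantity, while $\omega(P,P)$ is only the first moment of $G_P$. This estimate takes the place of triple-wise independence.

*Proof of Lemma 3.* Write $\omega=\omega(P,P)$. Call distinct outputs $b,b'$ neighbors if some input $a$ is joined to both.

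Suppose first that $\mathbf y'$ is obtained from $\mathbf y$ by exchanging neighbors $y_i=b$ and $y_j=b'$. Put $B=B_P(\mathbf y)$ and $B'=B_P(\mathbf y')$. Every $\mathbf x\in B$ with $x_i=x_j=a$ lies in $B'$, so

$$
\theta:=\frac{Q^m(B\cap B')}{Q^m(B)}\ge P_{X|Y}(a|b)P_{X|Y}(a|b')\ge m^{-2}.
$$

Let $N=N_P(\mathbf y)$, let $N_\cap$ count the messages with codewords in $B\cap B'$, and set

$$
\xi_v=1\{X_v\in B\cap B'\}-\theta\,1\{X_v\in B\}.
$$

These variables have mean zero and are pairwise independent. A product $\xi_v\xi_{v'}$ with $v\ne v'$ vanishes unless $N\ge2$. Hence

$$
\mathbb E\big[(N_\cap-\theta N)^21\{N\ge2\}\big]=\mathbb E\Big[1\{N\ge2\}\sum_v\xi_v^2\Big]+\sum_{v\ne v'}\mathbb E[\xi_v\xi_{v'}]\le\omega.
$$

Also, $N_\cap1\{N\ge2\}$ and $N_\cap1\{N_\cap\ge2\}$ differ by at most $1\{N\ge2\}$. It follows that

$$
\|\theta G_P(\mathbf y)-N_\cap1\{N_\cap\ge2\}\|\le2\sqrt\omega.
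$$

The same bound holds for $\mathbf y'$, with the same $\theta$ and $N_\cap$. Therefore

$$
\|G_P(\mathbf y)-G_P(\mathbf y')\|\le4m^2\sqrt\omega.\tag{8}
$$

Any two members of $\Omega_P$ differ by at most $m$ exchanges of letters within a component. To exchange $b$ and $b'$, take a chain of distinct letters $b=b_0,\dots,b_r=b'$ in which consecutive letters are neighbors. Mark the two given occurrences and one occurrence of each intermediate letter, which exists because $P$ is positive. The exchange of the first and last marked letters is a product of $2r-1<2|\mathcal Y|$ exchanges of consecutive ones.

Thus (8) gives $\|G_P(\mathbf y)-G_P(\mathbf y')\|\le\gamma_m\sqrt\omega$ for all $\mathbf y'\in\Omega_P$. Averaging over $\mathbf y'$ completes the proof. $\square$

Next we compare $Z_P$ with a variable that depends only on the input marginal. Define

$$
M_P=|\{v:X_v\in S_P(\mathbf k)\}|,\qquad \mu_P=\mathbb EM_P,\qquad\Theta_P=\frac{\sqrt{M_P(M_P-1)}}{\mu_P}.
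$$

Pairwise independence gives

$$
\|\Theta_P\|^2=1-1/M,\qquad \operatorname{Var}M_P\le\mu_P.\tag{9}
$$

The permutations fixing $\mathbf k$ act transitively on $S_P(\mathbf k)$. So every $\mathbf x\in S_P(\mathbf k)$ belongs to the same number of sets $B_P(\mathbf y)$ with $\mathbf y\in\Omega_P$, and other inputs belong to none. Consequently

$$
\frac1{|\Omega_P|}\sum_{\mathbf y\in\Omega_P}N_P(\mathbf y)=\frac{\lambda_P}{\mu_P}M_P,\qquad\lambda_P\le\mu_P.\tag{10}
$$

**Lemma 4.** Let $P_Y=P'_Y$, where $P'=P$ is allowed, and let $0<\delta\le1$. If $\omega(P,P)\le\delta\lambda_P^2$ and $\omega(P,P')\le\delta\lambda_P\lambda_{P'}$, then

$$
\|Z_P-\Theta_{P'}\|^2\le2/M+4\gamma_m\sqrt\delta.
$$

*Proof of Lemma 4.* Fix $\mathbf y\in\Omega_P$. We drop the subscript $P$ and replace the subscript $P'$ by a prime. Put $\omega=\omega(P,P)$ and $\omega'=\omega(P,P')$. Since $G^2=N(N-1)+G$, convexity gives $\|Z\|^2\le1+\delta$.

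We have

$$
\mathbb E[N'G]\ge(1-1/M-\delta)\lambda\lambda'.\tag{11}
$$

For $P'=P$, this follows from $NG\ge N(N-1)$. For $P'\ne P$, the sets $B_P(\mathbf y)$ and $B_{P'}(\mathbf y)$ are disjoint, so $\mathbb E[N'N]=(1-1/M)\lambda\lambda'$. The difference $N'N-N'G=N'1\{N=1\}$ has mean at most $\omega'$, and (11) follows.

Let $\tilde N=N'1\{N\ge2\}$. Then $N'G=\tilde NG$ and

$$
\|\tilde N\|^2\le\mathbb E[N'(N'-1)]+\mathbb E\tilde N\le\lambda'^2+\omega'.
$$

By Lemma 3, the Cauchy–Schwarz inequality and $\omega\le\omega'$,

$$
\mathbb E[N'G]\le\lambda\,\mathbb E[N'Z]+\gamma_m\sqrt{(\lambda'^2+\omega')\omega}\le\lambda\,\mathbb E[N'Z]+\gamma_m\sqrt{2\delta}\,\lambda\lambda'.
$$

Combine this with (11), average over $\mathbf y$, and use (10). We obtain

$$
\mathbb E[ZM_{P'}/\mu']\ge1-1/M-\delta-\gamma_m\sqrt{2\delta}.
$$

Now $M_{P'}/\mu'\le\Theta'+1/\mu'$, and $\mathbb EZ=\omega/\lambda\le\delta\lambda'\le\delta\mu'$. Hence

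$$
\mathbb E[Z\Theta']\ge1-1/M-2\delta-\gamma_m\sqrt{2\delta}.
$$

Expanding the square and using (9) gives $\|Z-\Theta'\|^2\le2/M+5\delta+2\gamma_m\sqrt{2\delta}$. This implies the claim because $\gamma_m\ge8$. $\square$

**Lemma 5.** Every sequence of $(M_m,m,Q)$-encoders with $m\to\infty$ and $\frac1m\ln M_m\to R>0$ satisfies

$$
\limsup\,-\frac1m\ln\epsilon_m\le E^*(R,Q).
$$

*Proof of Lemma 5.* Suppose that $\epsilon_m\le e^{-mE}$ along a subsequence. Take any triple in (4) whose first two terms are less than $E$. It suffices to prove

$$
c(P_i)\ge R\quad\text{and}\quad D(P)+c(P_i)\ge E\qquad(i=1,2),\tag{12}
$$

since the maximum in (4) is then at least $E$ for every triple.

We first bound $\omega$ by the error probability. Let $T,T'$ be joint types with $T_Y=T'_Y$ and $L(T)\le L(T')$. For $\mathbf y$ of type $T_Y$, the expression in brackets in (1) is at least $(N_\cup-1)^+e^{mL(T)}$. Thus

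$$
\epsilon_m\ge\frac{|\mathcal T_{T_Y}|\,e^{mL(T)}}{2M_m}\,\omega(T,T')=(Q\times W)^m(\mathcal T_T)\,\frac{\omega(T,T')}{2\lambda_T}.
$$

For distributions with equal output marginals, define the symmetric continuous function

$$
\varphi(T,T')=J(T)+J(T')-H(T_Y)-\min\{L(T),L(T')\}-R.
$$

By (3) and Proposition 2, uniformly in the types,

$$
\mathbb EZ_T\le e^{-m(E-D(T))+o(m)},\qquad\frac{\omega(T,T')}{\lambda_T\lambda_{T'}}\le e^{-m(E-\varphi(T,T'))+o(m)}.\tag{13}
$$

On competing pairs we have $\varphi\le\Delta$. Our triple therefore satisfies

$$
D(P)<E,\qquad\varphi(P,P)<E,\qquad\varphi(P_1,P_2)<E.\tag{14}
$$

We deduce (12) from (14) and the equalities of marginals alone. Mixing all three distributions with a small multiple of the uniform distribution on the edges preserves these conditions. Since (12) passes to limits, we may assume that all three are positive on every edge.

We have $\varphi(P_1,P_1)+\varphi(P_2,P_2)\le2\varphi(P_1,P_2)$. After relabeling, we may assume that $\varphi(P_1,P_1)<E$. The function $\varphi(T,T)=D(T)+J(T)-R$ is convex. So, for some $\eta>0$, it is at most $E-3\eta$ on the segment from $P$ to $P_1$. Choose $\eta$ so that also $\varphi(P_1,P_2)\le E-3\eta$.

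Round the triple to joint types with errors $O(1/m)$, treating first the common $K$-marginal, then the output marginals, and then the edges. This preserves the equalities of marginals. We keep the same names for the rounded types, and fix $\mathbf k$ of their common $K$-type.

Join $P$ to $P_1$ by a chain of $O(m)$ types, all within $O(1/m)$ of the segment, in which each step moves mass $1/m$ between two edges with a common endpoint. To construct it, round $m+1$ equally spaced points of the segment to types with the fixed $K$-marginal. Consecutive roundings differ by $O(1)$ units of mass $1/m$, and a unit can be moved between any two edges of a component in $O(1)$ steps. For large $m$, every type in the chain is positive.

Consider a step from $T$ to $T'$. If the common endpoint is an input, then $T_X=T'_X$, so $\Theta_T=\Theta_{T'}$. If it is an output, then $T_Y=T'_Y$. For large $m$, continuity and (13) let us apply Lemma 4 with $\delta=e^{-m\eta}$ to both $(T,T)$ and $(T,T')$. Since $R>0$, the norm $\|\Theta_T-\Theta_{T'}\|$ is exponentially small, uniformly along the chain.

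Summing over the steps gives $\|\Theta_P-\Theta_{P_1}\|\to0$. Lemma 4 also applies to $(P,P)$, $(P_1,P_1)$ and $(P_1,P_2)$. Therefore $\|Z_P-\Theta_{P_i}\|\to0$ for $i=1,2$. By (9), we get $\|Z_P\|\to1$ and

$$
\mathbb E[Z_PM_{P_i}/\mu_{P_i}]\ge\mathbb E[Z_P\Theta_{P_i}]=1-o(1).\tag{15}
$$

We bound the left side of (15) in two ways. First, $M_{P_i}/\mu_{P_i}\le M_m/\mu_{P_i}=e^{mc(P_i)+o(m)}$. Together with (13), this gives $D(P)+c(P_i)\ge E$ in the limit.

Second, by (9), the left side is at most $\mathbb EZ_P+\|Z_P\|\,\mu_{P_i}^{-1/2}$. Here $\mathbb EZ_P\to0$ by (13) and (14). So $\mu_{P_i}=e^{m(R-c(P_i))+o(m)}$ stays bounded, which gives $c(P_i)\ge R$ in the limit. This proves (12). $\square$

Lemmas 2 and 5 together give the main result.

**Theorem 1.** Let $W$ be any discrete memoryless channel, $Q$ any input distribution and $R>0$. For a uniform source, the largest error exponent of a sequence of $(M_m,m,Q)$-encoders with $\frac1m\ln M_m\to R$ is $E^*(R,Q)$.

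In particular, $E^*(R,Q)$ bounds the exponent of the scheme (2) for every good linear code and every quantization with codeword distribution $Q^m$. On connected channels the scheme reaches this bound.

**Theorem 2.** Suppose that $W$ is connected and that the values of $Q$ are multiples of $q^{-s}$, for a prime power $q$ and an integer $s\ge1$. Let the source be uniform on $\mathrm{GF}(q)^n$, with $M=q^n$ as in Lemma 2. Then there are a group $\mathcal U$, a good linear code and a quantization with codeword distribution $Q^m$ for which (2) satisfies (6) with an extra factor $q$.

*Proof of Theorem 2.* The proof of Lemma 2 now has only one set $A_{\mathbf k}=A$, of probability $a\le q^{-n}$. If $A$ is empty, let $l=n$. Otherwise choose $l\ge n$ with $a\le q^{-l}<qa$.

Take $\mathcal U=\mathrm{GF}(q)\times\mathrm{GF}(q)^t$ with $tl\ge sm$, and write the elements of $\mathcal U^l$ as pairs $(\mathbf u_1,\mathbf u_2)$. Every $Q^m(\mathbf x)$ is a multiple of $|\mathcal U|^{-l}$. So there is a quantization $\mathcal U^l\to\mathcal X^m$ with distribution $Q^m$ under which the preimage of $A$ lies in $\{\mathbf u_1=0\}$.

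Identify $\mathrm{GF}(q)^l$ with $\mathrm{GF}(q^l)$, and embed $\mathrm{GF}(q)^n$ in it linearly. Let

$$
F_n(\mathbf v)=(\zeta\mathbf v,\ F'(\mathbf v)),\tag{16}
$$

where $\zeta$ is uniform on $\mathrm{GF}(q^l)$ and $F'$ is an independent uniform linear map. For $\mathbf v\ne0$ the vector (16) is uniform, so $F_n$ is good.

Two messages can both have codewords in $A$ only if $\zeta=0$. Because of the dither, this event is independent of the transmitted codeword and its channel output. A critical pair $(P,P')$ therefore contributes at most $q^{-l}e^{-mD(P)}\le qa\,e^{-mD(P)}$. The rest of the proof of Lemma 2 is unchanged. $\square$

We can now say when the random coding exponent is beaten. Put

$$
g(b)=\sum_aQ(a)\sqrt{W(b|a)},\qquad E_0=-\ln\sum_bg(b)^2,\qquad P^*(a,b)=e^{E_0}Q(a)\sqrt{W(b|a)}\,g(b).
$$

**Corollary 1.** Let $R>0$ and $R\ne c(P^*)$. Then $E^*(R,Q)>E_r(R,Q)$ if and only if

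$$
d(P^*)<R<c(P^*).\tag{17}
$$

*Proof.* Direct substitution gives

$$
D(P)+J(P)=E_0+D(P_Y\|P^*_Y)+2D(P_{X|Y}\|P^*_{X|Y}|P_Y).
$$

Thus $P^*$ is the unique minimizer of $D+J$. For $R\le J(P^*)$, it follows that $E_r(R,Q)=\Delta(P^*,P^*)=E_0-R$. If $R\le d(P^*)$ or $c(P^*)<R\le J(P^*)$, the triple $(P^*,P^*,P^*)$ in (4) has this same value.

If $R>J(P^*)$, let $P$ minimize $\Delta(P,P)$. Then $J(P)\le R$, since otherwise a small move toward $P^*$ would decrease $\Delta(P,P)$. For $0<u<1$, the distribution $T=(1-u)P+uP^*$ has $c(T)\le J(T)<R$. Using the triple $(T,T,T)$ and letting $u\to0$ gives $E^*=E_r$.

Finally, assume (17). By (3), every competing pair satisfies

$$
\Delta(P_1,P_2)\ge\tfrac12\big[D(P_1)+J(P_1)+D(P_2)+J(P_2)\big]-R.
$$

If $E^*=E_0-R$, then all three members of a minimizing sequence in (4) converge to $P^*$. The third term then converges to $D(P^*)+c(P^*)=E_0-d(P^*)>E_0-R$, a contradiction. $\square$

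*Example 1.* Let $W$ be the binary symmetric channel (BSC) with crossover probability $p>0$, and let $Q=(15/16,1/16)$. As $p\to0$, the distribution $P^*$ tends to the diagonal distribution with masses $(225/226,1/226)$. Hence $d(P^*)\to0.0283\ldots$ and $c(P^*)\to0.0481\ldots$.

For small $p$ and $R=0.04$, the binary code (16) therefore has an exponent larger than $E_r(R,Q)$. A uniformly random binary matrix makes any three codewords of (2) independent, so its exponent is $E_r(R,Q)$ by the argument of [4]. Thus *two random linear codes with the same expected joint spectrum, used with the same quantization, can have different error exponents*.

*Example 2.* Let $W$ carry one noiseless bit together with one bit through a BSC with $0<p<1/2$. Let $Q$ be uniform and $0<R\le\ln2$, and write $E_B$ for the random coding exponent of the BSC. Then

$$
E^*(R,Q)=\ln2+E_B(R),\qquad\text{whereas}\qquad\max_{Q'}E_r(R,Q')=\ln2+E_B(0)-R.
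$$

For the upper bound on $E^*$, take $P=P_1=P_2$ in (4), with uniform input and with the noiseless bit independent of the BSC input and output. Then $c(P)=\ln2$, and the maximum equals $\ln2+D(P)+[d(P)-R]^+$. Its minimum is $\ln2+E_B(R)$.

For the lower bound, use (16) with $q=2$, $l=m$, $t=1$ and the identity quantization, and send $\mathbf u_1$ noiselessly. An error requires $\zeta=0$, which has probability $2^{-m}$. Given this event, the random coding bound for the BSC applies to the second components.

At $R=\ln2$ the two exponents are $\ln2$ and $E_B(0)$. Their ratio is unbounded as $p\to1/2$.

On a connected channel, the gain can never go beyond the optimized exponent $E_r(R)=\max_{Q'}E_r(R,Q')$. This bound extends to nonuniform sources.

**Corollary 2.** Let $W$ be connected, let the source be memoryless with a finite alphabet and $H(P_V)>0$, and let $n/m\to\tau\in(0,\infty)$. Suppose that the codewords are pairwise independent. Suppose also that the codeword of $\mathbf v$ has distribution $Q^m$, where $Q$ is chosen by the type of $\mathbf v$ from a fixed finite set of positive distributions. Then

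$$
\limsup\,-\frac1m\ln\epsilon_m\le\min_\pi\big\{\tau D(\pi\|P_V)+E_r(\tau H(\pi))\big\}.
$$

*Proof.* On a connected channel, $P_X=Q$ implies $c(P)=0$. So (4) gives, for $R>0$,

$$
E^*(R,Q)\le\min_{P:P_X=Q}\Delta(P,P)\le E_r(R),
$$

where the last step is the constant composition form of $E_r(R)$ [10].

Fix $\pi\ll P_V$ with $H(\pi)>0$, and source types $\pi_n\to\pi$ with $\pi_n\ll P_V$. The type class of $\pi_n$ has probability $e^{-m\tau D(\pi\|P_V)+o(m)}$. Conditioned on this class, the source is uniform with limiting rate $\tau H(\pi)$. Apply Lemma 5 on each subsequence where the class uses the same $Q$. Then minimize over $\pi$, using continuity to include $H(\pi)=0$. $\square$

The right side is Csiszár's random coding exponent for joint source-channel coding [11]. For independent codewords, this bound follows from [6, Theorem 3].

## IV. Conclusions and Discussion

For uniform sources, discrete memoryless channels and i.i.d. codeword distributions, the best exponent allowed by pairwise independence is (4). This makes precise, in that setting, the conclusion of [1] that the joint spectrum governs performance. *At rates $R\ne c(P^*)$ outside the interval (17), every good linear code has exactly the random coding exponent.* Inside the interval, a pairwise independent encoder can do exponentially better, and Theorem 2 shows that a good linear code can do so on connected channels with $q$-adic inputs.

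These results concern ensemble averages under exact pairwise independence. They do not bound the best individual code, or codes that are only asymptotically good in the sense of [1]. Two questions remain open: whether linear codes attain (4) on every disconnected channel, and what the exact best exponent is for a nonuniform source.
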